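# Sharp limits on diversity, cycles and chaos under conformist social learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformist contagion pushes a population toward consensus, whereas payoff-biased imitation can keep several behaviors in circulation. Chiba-Okabe and Plotkin combined these forces in one model and examined games with two or three strategies. We find sharp limits on what their model can produce in any linear game, in a well-mixed population. Let $\gamma>1$ be the complexity of contagion, $s$ the strength of selection, and $\Delta$ the permitted range of payoffs. In the continuum limit, some game sustains $k\ge2$ strategies from a positive volume of initial states, at equilibrium or otherwise, if and only if $s\Delta>k(\gamma-1)$. Whenever this inequality holds, we construct $k$-strategy games with an attracting torus of dimension $k-2$, the largest possible. Attracting cycles are possible exactly when $s\Delta>3(\gamma-1)$, and chaotic attractors exactly when $s\Delta>4(\gamma-1)$. In the weak-selection version of the model, provided its choice probabilities are positive, the conditions for coexistence, cycles and chaos are $\gamma<2$, $\gamma<3/2$ and $\gamma<4/3$. The threshold for $k$ strategies also governs finite populations with large neighborhoods, where it separates logarithmic extinction times in every game from exponential times in some games.

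## Introduction

People tend to adopt behaviors that are successful, and also behaviors that are common. The first tendency can maintain diversity, because in many games a strategy does best when it is rare. The second works against diversity, because a behavior that needs repeated exposure to spread is at a disadvantage when few people display it [1, 2]. A theory that includes both should tell us how much selection is needed to overcome a given amount of conformity.

Chiba-Okabe and Plotkin [3] provided a setting for this question by adding payoff-biased imitation to a model of neutral complex contagion [4]. They analyzed the fixed points of two-strategy games and derived an equation for any number of strategies. In both of their three-strategy examples, conformist contagion drives the population to a single strategy. These examples leave open whether another game could maintain many behaviors, perhaps through oscillations when no mixture is stable.

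Related work has also concentrated on small or symmetric games. Kitching and Galla [5] studied a pairwise rule with multiple exposures, for two-strategy and cyclic games. Sheng et al. [6] treated payoff-biased complex contagion of two strategies on hypergraphs. Kuperman [7] added an Allee term to the replicator equation, computed its effect on the stability of the uniform mixture, and found stable cycles in Rock-Paper-Scissors. None of these studies bounds the long-term outcomes over all games.

Here we prove a lower bound on the selection needed to sustain $k$ strategies in the model of [3]. The bound applies to every linear game and to every kind of long-term motion. We then construct games which show that it cannot be improved. Arbitrarily close to the bound, these games have attracting tori of the largest dimension that $k$ strategies allow, and with four strategies they can have a Lorenz attractor.

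Together, the bound and the constructions give exact thresholds for coexistence, cycles, chaos, and tori of each dimension. We also show that the bound controls extinction times in the underlying stochastic process. We end by discussing what these thresholds imply for inferring conformity from observed behavior.

## Model

We use the multi-strategy model of [3]. There are $N$ individuals and $m$ strategies, with frequencies $x=(x_1,\dots,x_m)$. A payoff matrix $A$ gives strategy $j$ the payoff $f_j(x)=(Ax)_j$. In each time step a random individual samples $n$ members of the population, with replacement, and observes frequencies $\hat x$. Strategy $j$ clears the individual's contagion threshold with probability $\hat x_j^\gamma$. It is adopted with overall probability $\hat x_j^\gamma P_j(\hat x)$, where $P_j=W_j/\sum_lW_l$.

We consider two choices of weights, with strength of selection $s>0$:

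$$
W_j=e^{sf_j}\quad\text{(logit rule)},\qquad\quad W_j=1+s\Big(f_j-\frac1m\sum_lf_l\Big)\quad\text{(linear rule)}.\tag{1}
$$

For large $N$ and $n$ the process is approximated by

$$
\dot x_j=x_j^\gamma P_j(x)-x_j\sum_lx_l^\gamma P_l(x).\tag{2}
$$

The logit rule is the microscopic rule of [3]. The linear rule is its expansion to first order in $s$, and it turns Eq. 2 into Eq. 3 of that paper. **Throughout, we assume conformist contagion, $\gamma>1$.**

Under the logit rule we fix $\Delta>0$ and call a game *admissible* if its payoffs lie in an interval of length $\Delta$. Under the linear rule we call a game admissible if every $W_j$ is positive on the closed simplex, so that the $P_j$ are probabilities. Neither definition restricts $m$. Our results depend on a single number, which we call the *capacity*:

$$
K=\frac{s\Delta}{\gamma-1}\quad\text{(logit rule)},\qquad\quad K=\frac{\gamma}{\gamma-1}\quad\text{(linear rule)}.\tag{3}
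$$

## Results

The theorems below hold for both rules. Their proofs are in Methods.

### 1. A ceiling on behavioral diversity

Under conformist contagion, a strategy that becomes sufficiently rare never recovers. Along any solution of Eq. 2, each frequency therefore either decays exponentially or stays bounded away from zero. In the second case we say that the strategy *survives*.

**Theorem 1.** *For every admissible game and Lebesgue-almost every initial state, the number of surviving strategies is either one or strictly less than $K$.*

Under the logit rule, then, sustaining $k\ge2$ strategies from a positive volume of initial states requires $s\Delta>k(\gamma-1)$. Conformity expands volume at rate $\gamma-1$ in each of the $k-1$ directions in which a mixture can vary. Payoffs can contract volume, but their total effect, averaged along any orbit, is at most $s\Delta(k-1)/k$.

The same proof covers other threshold distributions and nonlinear games, two extensions proposed in [3]. Under the logit rule we may replace $x_j^\gamma$ by $F_j(x_j)$, where $F_j$ is any $C^1$ distribution function on $[0,1]$ with $uF_j'(u)\ge\gamma F_j(u)>0$ for $u>0$. We may also use any $C^1$ payoffs satisfying $(e_j-x)\cdot\nabla f_j\ge-\Delta(1-x_j)$, where $e_j$ is the $j$th pure state.

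### 2. Games that reach the ceiling

One might expect that a capacity just above $k$ would support $k$ strategies only at equilibrium. In fact it already supports much richer motion.

**Theorem 2.** *Let $k$ be an integer with $2\le k<K$. Each of the following occurs in the interior of the simplex for a nonempty open set of admissible $k$-strategy games:*

*(a) a linearly stable equilibrium;*

*(b) if $k\ge3$, an asymptotically stable invariant torus of dimension $k-2$, which is a limit cycle when $k=3$;*

*(c) if $k=4$, a Lorenz attractor.*

All of these games are close to an anti-coordination game whose payoffs cancel conformity to first order at the uniform mixture. If arbitrary nonlinear payoffs were allowed, one could insert any desired flow near that mixture, in the manner of Smale [8]. The difficulty is to produce the attractors with a payoff matrix, and without any additional strategies.

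### 3. Thresholds for coexistence, cycles and chaos

We call an orbit *chaotic* if its limit set has positive topological entropy. By a *coexistence torus* we mean an asymptotically stable invariant torus with the same strategies present at all of its points.

**Corollary.** *Each outcome in Table 1 occurs in some admissible game, from a set of initial states of positive volume, if and only if the stated inequality holds.*

| Outcome | Capacity | Logit rule | Linear rule |
|---|---|---|---|
| At least $k\ge2$ survivors | $K>k$ | $s\Delta>k(\gamma-1)$ | $\gamma<k/(k-1)$ |
| No convergence to a pure state | $K>2$ | $s\Delta>2(\gamma-1)$ | $\gamma<2$ |
| No convergence to an equilibrium | $K>3$ | $s\Delta>3(\gamma-1)$ | $\gamma<3/2$ |
| Chaos | $K>4$ | $s\Delta>4(\gamma-1)$ | $\gamma<4/3$ |
| Approach to a coexistence torus of dimension $d\ge1$ | $K>d+2$ | $s\Delta>(d+2)(\gamma-1)$ | $\gamma<(d+2)/(d+1)$ |

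**Table 1. Exact thresholds under conformist contagion.** When an inequality fails, including at equality, the outcome has a basin of zero volume in every admissible game of any size.

At $\gamma=2$, a value used repeatedly in [3], the linear rule therefore leads almost every initial state to consensus in every admissible game. Admissibility cannot be dropped. The Snowdrift regime in Table 1 of [3] with $\gamma>1$ and two unstable pure states has a stable mixture, but some of its weights $W_j$ are negative.

### 4. Extinction times in finite populations

We now return to the stochastic process, and count $N$ steps as one generation. Let $t_k$ be the number of generations until fewer than $k$ strategies remain.

**Theorem 3.** *Let $k\ge2$.*

*(a) If $k>K$, then for every admissible game there is a constant $C$ such that $\mathbb E\,t_k\le C\log N$ from every initial state, whenever $N,n\ge C$.*

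*(b) If $k<K$, there are an admissible $k$-strategy game and constants $c,C>0$ such that $\mathbb E\,t_k\ge e^{cN}$ from every state within distance $c$ of the uniform mixture, whenever $N,n\ge C$.*

Demographic noise thus removes the exceptional initial states of Theorem 1 when $k>K$. Under the logit rule, Theorem 3 concerns the original process of [3], with no approximation in $s$.

## Discussion

Chiba-Okabe and Plotkin found that long-term behavior reflects a competition between contagion and selection. The capacity $K$ measures this competition across all linear games. Each time $K$ passes an integer $k\ge3$, one more strategy can survive and an attracting torus can gain one more dimension. Simple contagion has no such ceiling, since an anti-coordination game then maintains any number of strategies under arbitrarily weak selection.

Oscillations do not raise the ceiling. This contrasts with resource competition, where cycles allow more species to coexist than equilibria do [9]. It also suggests a way to constrain conformity from data. Within the logit model, robust persistence of $k\ge2$ behaviors implies $\gamma<1+s\Delta/k$. This inference requires neither the individual entries of the payoff matrix nor an assumption of equilibrium.

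Our analysis has several limitations. The attractors we construct are small, and the open sets of games that produce them may be narrow. We do not show that motion on the tori is quasi-periodic. The existence of chaos relies on a published computer-assisted theorem [10], although the other results do not. Theorem 3 leaves out the case $k=K$. Finally, our results do not cover anti-conformity, structured populations, or the alternative pairwise rule described in [3, 5].

## Methods

We write $\epsilon=\gamma-1$. The letters $c$ and $C$ denote positive constants that may depend on the game and may change between occurrences.

### 1. Rare strategies and the expansion of volume

Volume arguments have long been used to rule out stable mixtures in games [11–13]. The step specific to our setting is to bound the divergence by terms that can be averaged exactly along any orbit.

Let $g_j=x_j^\epsilon W_j$ and $\phi=\sum_jx_jg_j$. Multiplying Eq. 2 by $\sum_lW_l$ changes only the speed along orbits, and gives the vector field

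$$
U_j=x_j(g_j-\phi).\tag{4}
$$

Since $\phi\ge c$ and $g_j\le Cx_j^\epsilon$, we can fix $\delta_0>0$ such that $g_j\le\phi/2$ whenever $x_j\le4\delta_0$.

We measure volume in the coordinates $z_j=\log(x_j/x_m)$, $j<m$. This volume has density $\prod_jx_j^{-1}$ on the simplex. Put $D_j=x_j(e_j-x)\cdot\nabla$. Then $D_j=\partial/\partial z_j$ for $j<m$, and $\sum_{j\le m}D_j=0$. As $\dot z_j=g_j-g_m$, the divergence of $U$ is $\sum_{j\le m}D_jg_j$.

We have $D_j\log x_j=1-x_j$. Under the logit rule,

$$
D_j\log W_j=sx_j\sum_{l\ne j}x_l(A_{jj}-A_{jl})\ge-s\Delta\,x_j(1-x_j).
$$

Under the linear rule $W_j$ is affine, so

$$
D_j\log W_j=x_j\Big(\frac{W_j(e_j)}{W_j(x)}-1\Big)\ge-(1-c_0)x_j,
$$

where $c_0>0$ is the ratio of the smallest to the largest weight on the simplex. Hence

$$
\operatorname{div}_zU\ge\sum_jg_jR(x_j),\qquad R(u)=\begin{cases}\epsilon(1-u)(1-Ku)&\text{(logit)}\\ \epsilon(1-u)-(1-c_0)u&\text{(linear).}\end{cases}\tag{5}
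$$

The same calculation holds within any face, with the sum restricted to its strategies. On the face spanned by a set $S$ of $k$ strategies, with uniform mixture $x^S$,

$$
\sum_{j\in S}R(x_j)=\begin{cases}\epsilon(k-1)(1-K/k)+\epsilon K|x-x^S|^2&\text{(logit)}\\ \epsilon(k-K)+c_0&\text{(linear).}\end{cases}\tag{6}
$$

For $k\ge2$, this sum is at least $c|x-x^S|^2$ if $k\ge K$, and at least $c$ if $k>K$.

### 2. Proof of Theorem 1

We use the flow $\Phi_t$ of $U/\phi$, for which

$$
\frac{d}{dt}\log x_j=\frac{g_j}{\phi}-1.
$$

If $x_j$ ever falls below $\delta_0$, it decays exponentially. Then $g_j/\phi$ is integrable in time, so $\log x_j(t)+t$ is bounded on any interior orbit. All strategies that die out therefore do so at the same rate.

Fix $S$ with $k=|S|\ge\max(2,K)$, and relabel so that $m\in S$. The interior states whose set of survivors is $S$ are covered by the measurable sets

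$$
\Omega=\big\{x(0):\ x_j(t)\ge\delta_0\ (j\in S),\ \ |\log x_j(t)+t|\le C_0\ (j\notin S),\ \text{ for all }t\ge0\big\},
$$

with $C_0=1,2,\dots$. It suffices to show that each has volume zero.

In the coordinates $z$, the image $\Phi_t(\Omega)$ lies in a box of fixed size. Indeed $z_j$ is bounded for $j\in S$, and $z_j+t$ is bounded for $j\notin S$. The Jacobian determinant $J_t$ of $\Phi_t$ thus satisfies $\int_\Omega J_t\,dz\le C$ for all $t$.

The divergence of $U/\phi$ is $\phi^{-1}\operatorname{div}_zU-\frac{d}{dt}\log\phi$. Liouville's formula and Eq. 5 give

$$
\log J_t\ge\int_0^t\sum_jR(x_j)\frac{g_j}{\phi}\,dt'-C.
$$

The terms with $j\notin S$ have integrals bounded uniformly on $\Omega$. For the other terms, choose $\widehat R$ with $u\widehat R'(u)=R(u)$. Then

$$
R(x_j)\frac{g_j}{\phi}=R(x_j)+\frac{d}{dt}\widehat R(x_j),
$$

and $\widehat R$ is bounded on $[\delta_0,1]$. The orbit is within $Ce^{-t}$ of the face $S$, so Eq. 6 yields

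$$
J_t\ge c\exp\Big(c\int_0^t|x(t')-x^S|^2dt'\Big)\quad\text{on }\Omega.
$$

Integrate over $\Omega$ and let $t\to\infty$. By monotone convergence, $\int_0^\infty|x-x^S|^2dt$ is finite almost everywhere on $\Omega$. Since $\dot x$ is bounded, $x(t)\to x^S$ almost everywhere on $\Omega$.

If $\Omega$ had positive volume, Egorov's theorem would make this convergence uniform on a subset $\Omega'$ of positive volume. Then $\Phi_t(\Omega')$ would lie in a box with $k-1\ge1$ sides shrinking to zero and the other sides bounded. Its volume would tend to zero, contradicting $J_t\ge c$. ∎

For the extension stated after Theorem 1, take $g_j=F_j(x_j)W_j/x_j$. The hypothesis on $F_j$ implies $F_j(u)\le u^\gamma$ and $D_j\log(F_j(x_j)/x_j)\ge\epsilon(1-x_j)$. Thus $g_j\le Cx_j^\epsilon$ and Eq. 5 still hold, and the proof is unchanged.

### 3. A family of games near anti-coordination

In Sections 3–5 we take $m=k$, with $2\le k<K$. Let $E=\{\zeta\in\mathbb R^k:\sum_j\zeta_j=0\}$, and let $\Pi$ be the orthogonal projection onto $E$. Products of vectors are taken coordinatewise. Given an affine map $\Lambda:E\to E$ and a small $\eta>0$, define coordinates and a game by

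$$
x=\frac{\mathbf 1-\eta\zeta}{k},\qquad sAx=\epsilon\eta\zeta-\kappa\eta^2\Lambda(\zeta).\tag{7}
$$

Here $\kappa=\epsilon\mu/2$, with $\mu=1$ for the logit rule and $\mu=\gamma$ for the linear rule. The right side is affine in $x$, so it determines a matrix $A$, whose columns sum to zero.

As $\eta\to0$ with $\Lambda$ bounded, $sA$ tends to $\epsilon(\mathbf 1\mathbf 1^{\mathsf T}-kI)$. Under the logit rule, the entries of this limit have range $k\epsilon<s\Delta$. Under the linear rule, its smallest weight is $1-\epsilon(k-1)>0$. For small $\eta$, therefore, $A$ and all nearby games are admissible.

Let $\psi(t)=e^t$ or $1+t$, according to the rule, and define $G$ by

$$
-\kappa\eta^2G(u,y)=(1-\eta u)\big[(1-\eta u)^\epsilon\,\psi(\epsilon\eta u-\kappa\eta^2y)-1\big].
$$

After division by $\kappa\eta$, the field in Eq. 4 becomes

$$
\dot\zeta_j=G_j-(1-\eta\zeta_j)\bar G,\qquad G_j=G(\zeta_j,\Lambda_j(\zeta)),\quad\bar G=\frac1k\sum_jG_j.\tag{8}
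$$

The function $G$ is analytic in $(u,y,\eta)$, and Taylor expansion gives

$$
G=y+u^2-\eta\Big(\mu uy+\frac{2\mu-1}{3}u^3\Big)+O(\eta^2).\tag{9}
$$

The coefficient of $u^iy^j$ is proportional to $\eta^{i+2j-2}$. In particular, the coefficients of $u$, $y$ and $u^2$ are exactly $0$, $1$ and $1$. On compact sets Eq. 8 converges, with all derivatives, to

$$
\dot\zeta=\Lambda(\zeta)+\Pi(\zeta^2).\tag{10}
$$

Taking $\Lambda(\zeta)=-\zeta$ makes the uniform mixture a linearly stable equilibrium of Eq. 8. Such an equilibrium persists in nearby games, which proves Theorem 2(a).

We will also need the divergence of Eq. 8 on $E$ when $\Lambda$ is linear with trace zero. Put $L_j=(\Lambda\Pi e_j)_j$. The fields $\Pi(\zeta^2)$, $\Pi(\zeta\,\Lambda(\zeta))$, $\Pi(\zeta^3)$ and $\zeta|\zeta|^2$ have divergences

$$
0,\qquad \sum_jL_j\zeta_j,\qquad 3(1-1/k)|\zeta|^2,\qquad (k+1)|\zeta|^2.
$$

Since $\bar G=|\zeta|^2/k+O(\eta)$, the divergence of Eq. 8 is

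$$
\eta\Big(\frac{2\vartheta}{k}|\zeta|^2-\mu\sum_jL_j\zeta_j\Big)+O(\eta^2),\qquad\vartheta=k-\mu(k-1).\tag{11}
$$

Under the logit rule $\vartheta=1$, and under the linear rule $\vartheta=\epsilon(K-k)$. In both cases $\vartheta>0$.

### 4. Raising the dimension of a torus

The amplitude of a fast oscillation can itself oscillate when it is coupled to a slow variable. This is the classical route from a zero-Hopf point to a two-dimensional torus [14, 15]. We iterate it, in a way that resembles a Nosé–Hoover chain [16], using a family of systems that reproduces itself under averaging.

A compact invariant $C^1$ manifold is *normally attracting* if, after some fixed time, the linearized dynamics contracts normal directions at each point, and does so more strongly than it contracts any tangent vector there. We use the following standard result [17, 18].

**Theorem (persistence).** *A normally attracting manifold of a flow or diffeomorphism is asymptotically stable. Every sufficiently $C^1$-close system has a $C^1$-close normally attracting manifold, which is its maximal invariant set in a fixed neighborhood.*

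**Averages near a focus.** Let $Z$ be a smooth planar field with an equilibrium at the origin and eigenvalues $\pm i\omega$, $\omega>0$. The Hopf normal form [15] provides a complex coordinate $z$, depending smoothly on any parameters, in which

$$
\dot z=i\omega z+\tfrac12(\sigma_0+i\sigma_1)z|z|^2+O(|z|^4).
$$

For a smooth real function $h$ with $h(0)=0$, let $\langle h\rangle$ be the coefficient of $z\bar z$ in its Taylor series. We write $Zh$ for the derivative of $h$ along $Z$. Up to cubic terms, $Z$ multiplies $z^j\bar z^l$ by $i\omega(j-l)$. This gives three facts.

1. We have $\langle Zh\rangle=0$. Also, $\langle h^2\rangle>0$ whenever $dh(0)\ne0$.
2. There is a real polynomial $H$ with $H(0)=0$ and $h=\langle h\rangle|z|^2+ZH+O(|z|^3)$. We call it a *primitive* of $h$. Its linear part is unique.
3. We have $\langle\operatorname{div}Z\rangle=2\sigma_0$. The divergence may be computed in any coordinates, because a change of coordinates adds a derivative along $Z$.

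**The averaged system.** For $\rho>0$ and $w\in\mathbb R^r$, consider

$$
\dot\rho=\rho\big(\nu+\sigma\rho+\ell(w)\big),\qquad\dot w=\rho a+w^2+Mw+b.\tag{12}
$$

The sign $\sigma=\pm1$ and the linear form $\ell$ are given. The scalar $\nu$, the vectors $a,b$ and the matrix $M$ are free parameters.

In the next lemma we assign weight 1 to $z\in\mathbb R^2$, weight 2 to $w,\nu,a,M$, and weight 4 to $b$. The symbol $O_j$ denotes a smooth remainder whose Taylor terms all have weight at least $j$.

**Lemma 1.** *Consider a smooth family*

$$
\begin{aligned}\dot z&=Z(z)+B(\nu,w)z+O_4,\\ \dot w&=\chi(z)w+h(z)a+w^2+Mw+b+O_5.\end{aligned}\tag{13}
$$

*Here $Z$ is as above, the matrix $B$ is linear in $(\nu,w)$ with trace $\nu+\ell(w)$, and the scalar functions $\chi,h$ vanish at zero. Let $\varphi$ be a primitive of $\chi$. Suppose that*

$$
\langle\chi\rangle=0,\qquad\Gamma:=\langle e^{-\varphi}h\rangle\ne0,\qquad\sigma\langle\operatorname{div}Z\rangle>0.
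$$

*If Eq. 12 has a normally attracting $r$-torus for some parameters, then Eq. 13 has a normally attracting $(r+1)$-torus without equilibria. This torus and its parameters can be taken arbitrarily close to zero.*

*Proof.* Put $Z$ in normal form. This preserves the form of Eq. 13 and the trace of $B$. Let $H$ be a primitive of $e^{-\varphi}h$, and set $\tilde w=e^{-\varphi}w-Ha$, so that $\tilde w=w+O_3$. Along Eq. 13 we have $\dot\varphi=\chi+O_3$ and $\dot H=e^{-\varphi}h-\Gamma|z|^2+O_3$. Therefore

$$
\dot{\tilde w}=\Gamma|z|^2a+\tilde w^2+M\tilde w+b+O_5.
$$

Write $Bz=B_1z+B_2\bar z$, where $2\operatorname{Re}B_1=\nu+\ell(w)$. Since $\dot B_2=O_3$, the substitution $\tilde z=z+B_2\bar z/(2i\omega)$ gives

$$
\dot{\tilde z}=\big(i\omega+B_1+\tfrac12(\sigma_0+i\sigma_1)|\tilde z|^2\big)\tilde z+O_4.
$$

Now put $\tilde z=\delta\sqrt{\rho/|\sigma_0|}\,e^{i\theta}$. Scale $\tilde w$ and each parameter by $\delta$ raised to its weight, and use $\delta^2\theta/\omega$ as time. We obtain Eq. 12 with $a$ replaced by $\Gamma a/|\sigma_0|$, plus an error of period $T=2\pi\delta^2/\omega$. On compact subsets of $\{\rho>0\}$, the error and its derivatives in $(\rho,w)$ are $O(\delta)$. Because $\Gamma\ne0$, we can match the parameters for which Eq. 12 has its torus.

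Let $\mathcal P$ be the period map. By Gronwall's inequality, $\mathcal P^{\lfloor1/T\rfloor}$ converges in $C^1$ to the time-one map of Eq. 12 as $\delta\to0$. By persistence, this iterate has a normally attracting $r$-torus $\mathcal T$. The sets $\mathcal P^{\pm1}(\mathcal T)$ are nearby and invariant under the same iterate, so maximality gives $\mathcal P(\mathcal T)=\mathcal T$.

The orbits through $\mathcal T$ form a normally attracting manifold of the flow, on which $\dot\theta>0$. The restriction of $\mathcal P$ to $\mathcal T$ is $C^1$-close to the identity, and hence isotopic to it. This manifold is therefore a torus of dimension $r+1$. ∎

**Lemma 2.** *Let $r\ge0$, $\sigma=(-1)^{r+1}$ and $\ell(w)=-2\sum_jw_j$. For suitable parameters, Eq. 12 has a normally attracting $r$-torus.*

*Proof.* For $r=0$, take the equilibrium $\rho=1$ of $\dot\rho=\rho(1-\rho)$.

For the inductive step, consider Eq. 12 with variables $(\rho,w,w_{r+1})$, where $w\in\mathbb R^r$, and with $\sigma=(-1)^{r+2}$. Put $p=\rho-1$ and $y=\sum_{j\le r+1}w_j$. The affine terms in each equation for a $w_j$ are arbitrary. We can thus choose the parameters so that

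$$
\begin{aligned}
\dot p&=(1+p)(\sigma p-2y),\\
\dot y&=p+(\nu-\sigma)y+\Big(y-\sum_{j\le r}w_j\Big)^2+|w|^2,\\
\dot w&=pa+w^2+Mw+b,
\end{aligned}
$$

where $\nu,a,M,b$ are new free parameters. This has the form of Eq. 13 with $z=(p,y)$, $\chi=0$, $h=p$ and $\operatorname{tr}B=\nu-2\sum_{j\le r}w_j$. The planar field is

$$
Z=\big((1+p)(\sigma p-2y),\ p-\sigma y+y^2\big).
$$

Its linear part has trace 0 and determinant 1, and its divergence is $2\sigma p$.

Averaging the derivatives of $\log(1+p)$ and $y$ gives $\sigma\langle p\rangle=2\langle y\rangle$ and $\langle p\rangle-\sigma\langle y\rangle+\langle y^2\rangle=0$. Hence $\Gamma=\langle p\rangle=-2\langle y^2\rangle<0$, and $\langle\operatorname{div}Z\rangle$ has sign $-\sigma=(-1)^{r+1}$. Lemma 1 and the inductive hypothesis give an $(r+1)$-torus. ∎

### 5. Proof of Theorem 2(b)

We verify the hypotheses of Lemma 1 for Eq. 8, with $r=k-3$. The sign required by Lemma 2 alternates with $k$, so we must be able to produce either sign.

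**The form of the equations.** On $E$ use the coordinates

$$
p=\tfrac12(\zeta_1-\zeta_2),\qquad q=-\tfrac k2\zeta_k,\qquad w_j=\zeta_j-\zeta_k\quad(3\le j<k).
$$

With $v_1=e_1-e_2$ and $v_2=e_1+e_2-\frac2k\mathbf 1$, this means

$$
\zeta=pv_1+qv_2+\sum_jw_j\big(e_j-\tfrac12(e_1+e_2)\big).
$$

Fix $\beta>0$ with $\beta\ne1$. For small $\tau$, define $\Lambda$ in these coordinates by

$$
(p,q,w)\mapsto\big((\tau+\nu)p-\beta q,\ \ p-\tau q,\ \ pa+Mw+b\big).
$$

Both $\zeta_k$ and $\Lambda_k$ depend only on $z=(p,q)$, and Eq. 8 gives

$$
\dot w_j=G\big(\zeta_k+w_j,\ \Lambda_k+(pa+Mw+b)_j\big)-G(\zeta_k,\Lambda_k)+\eta w_j\bar G.
$$

The mean $\bar G$ has no terms linear in $(\zeta,\Lambda)$. It therefore equals $\bar G_0(z)+O_3$, where $\bar G_0$ is its value when $w,\nu,a,M,b$ vanish. This yields the second line of Eq. 13, with

$$
\chi=\partial_uG(\zeta_k,\Lambda_k)+\eta\bar G_0,\qquad h=p\,\partial_yG(\zeta_k,\Lambda_k).
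$$

The first line holds because $\dot\zeta-\Lambda$ is at least quadratic in $(\zeta,\Lambda)$, so the parameters $\nu,a,M,b$ enter this difference only at weight four or more. For every $\eta$, the linear part of $Z$ has trace zero and determinant $\beta-\tau^2>0$.

At $\eta=0$, Eq. 10 gives $\chi=-4q/k$, $h=p$, and

$$
\begin{aligned}
\dot p&=(\tau+\nu)p-\beta q+2(1-\tfrac2k)pq-p\textstyle\sum_jw_j,\\
\dot q&=p-\tau q+p^2+(1-\tfrac4k)q^2-q\textstyle\sum_jw_j+O_4.
\end{aligned}
$$

Thus $\ell(w)$ tends to $-2\sum_jw_j$ as $\eta\to0$.

**The condition on $\chi$.** At $\eta=0$, averaging the derivatives of $q^2$, $pq$, $q$ and $p$ along $Z$ gives

$$
\langle pq\rangle=\tau\langle q^2\rangle,\qquad\langle p^2\rangle=\beta\langle q^2\rangle,
$$

$$
\langle p\rangle=\tau\langle q\rangle-\big(\beta+1-\tfrac4k\big)\langle q^2\rangle,\qquad\langle q\rangle=\frac{\tau(1-\beta)}{\beta-\tau^2}\langle q^2\rangle.
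$$

So $\langle\chi\rangle$ has a simple zero at $\tau=0$. The implicit function theorem provides $\tau=\tau(\eta)=O(\eta)$ for which $\langle\chi\rangle=0$ exactly. We make this choice.

**The condition on $\Gamma$.** At $\eta=\tau=0$, the linear part of $\varphi$ is $4p/(k\beta)$. Hence

$$
\Gamma=\langle p\rangle-\frac4{k\beta}\langle p^2\rangle=-(\beta+1)\langle q^2\rangle\ne0.
$$

By continuity, $\Gamma\ne0$ for small $\eta$.

**The sign.** When $w,\nu,a,M,b$ vanish, the full divergence is $\operatorname{div}Z+r\chi$. Since $\langle\chi\rangle=0$, we can compute $\langle\operatorname{div}Z\rangle$ from Eq. 11.

At $\tau=0$ we have $\Lambda v_1=v_2$ and $\Lambda v_2=-\beta v_1$. Also $\Pi e_1=(v_2+v_1)/2$ and $\Pi e_2=(v_2-v_1)/2$, so $L_1-L_2=1-2/k-\beta$. On the plane $w=0$ we have $|\zeta|^2=2p^2+2(1-2/k)q^2$. Substituting the averages above,

$$
\langle\operatorname{div}Z\rangle=\eta\langle q^2\rangle\Big[\mu\big(\beta+1-\tfrac4k\big)\big(1-\tfrac2k-\beta\big)+\frac{4\vartheta}{k}\big(\beta+1-\tfrac2k\big)\Big]+O(\eta^2).
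$$

The bracket is positive at $\beta=1-2/k$, because $\vartheta>0$. It is negative for large $\beta$.

**Choice of parameters.** First fix the parameters from Lemma 2, and choose $\beta$ so that the bracket has sign $(-1)^{r+1}$. Next choose $\eta$ small enough that the game is admissible, the three conditions of Lemma 1 hold, and the torus of Lemma 2 persists under the change in $\ell$. Lemma 1 then gives a normally attracting torus of dimension $r+1=k-2$. It has no equilibria, so it is a limit cycle when $k=3$. By persistence, it exists for all nearby games. ∎

### 6. Proofs of Theorem 2(c) and the Corollary

The Shimizu–Morioka system

$$
\dot X_1=X_2,\qquad\dot X_2=X_1-\lambda X_2-X_1X_3,\qquad\dot X_3=-\alpha X_3+X_1^2\tag{14}
$$

is a known normal form near certain triple-zero equilibria [19]. We use the following result [10, Theorem 3 and Sections 1.1–1.2].

**Theorem (Capiński, Turaev and Zgliczyński).** *For an open set of parameters $(\alpha,\lambda)$, Eq. 14 has a Lorenz attractor in the sense of Afraimovich, Bykov and Shilnikov. It lies in a bounded trapping region where the flow is singular-hyperbolic, and it persists under small smooth perturbations.*

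Take $k=4$ and the following basis of $E$:

$$
u_1=(1,-1,2,-2),\qquad u_2=\Pi(u_1^2)=\tfrac32(-1,-1,1,1),\qquad u_3=u_1u_2=\tfrac32(-1,1,2,-2).
$$

Write $\zeta=\delta X_1u_1+\delta^2X_3u_2-2\delta^3X_2u_3$. Then

$$
\Pi(\zeta^2)=\delta^2X_1^2u_2+2\delta^3X_1X_3u_3+O(\delta^4).
$$

In the coordinates $X$, this field is $(0,-X_1X_3,X_1^2)+O(\delta)$. Choose $\Lambda$ to be the linear part of Eq. 14 in the same coordinates. Taking first $\delta$ and then $\eta$ small makes Eq. 8 as close as we wish to Eq. 14 on the trapping region, with any fixed number of derivatives. The attractor persists for this game and all nearby games, which proves Theorem 2(c). ∎

We turn to the Corollary. The first two rows of Table 1 follow from Theorems 1 and 2(a).

If $K\le3$, almost every orbit has at most two survivors. Its limit set is then a vertex or a compact interval inside an edge. The field on the open edge is analytic and nonzero near the ends, so its zeros are isolated. A nontrivial limit interval would contain an interior point of nonzero velocity. The orbit could eventually cross that frequency in only one direction, which is a contradiction. Hence the orbit converges. If $K>3$, Theorem 2(b) gives a stable cycle.

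If $K\le4$, almost every limit set lies in a face of dimension at most two. By the Poincaré–Bendixson theorem, recurrent points there are fixed or periodic. The variational principle then gives zero topological entropy.

If $K>4$, we use Theorem 2(c). For a singular-hyperbolic attracting set of a $C^2$ flow, almost every orbit in the trapping region equidistributes on one of finitely many SRB measures, each of positive entropy [20]. The limit set of such an orbit contains the support of its measure, so the orbit is chaotic.

Finally, a coexistence torus of dimension $d$ lies inside a face with some number $k$ of strategies. By invariance of domain it cannot embed in $\mathbb R^d$, so $k\ge d+2$. All $k$ strategies survive throughout its basin, and Theorem 1 gives $K>d+2$. The converse is Theorem 2(b). ∎

### 7. Proof of Theorem 3

Let $p_j(x)=\mathbb E[\hat x_j^\gamma P_j(\hat x)]$. For $i\ne j$, the process moves by $(e_j-e_i)/N$ with probability $T_{ij}=x_ip_j$. Its mean step is $V^{(n)}/N$, where

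$$
V^{(n)}=\sum_{i\ne j}T_{ij}(e_j-e_i),\qquad V_j^{(n)}=p_j-x_j\sum_lp_l.
$$

As noted in [3], $p_j$ is a Bernstein polynomial. We need convergence of its derivatives as well. For a $C^1$ function $F$, the derivative of $\mathbb EF(\hat x)$ in direction $e_i-e_l$ is

$$
n\,\mathbb E\Big[F\Big(\frac{Y+e_i}n\Big)-F\Big(\frac{Y+e_l}n\Big)\Big],
$$

where $Y$ is multinomial with parameters $n-1$ and $x$. By the mean value theorem and Chebyshev's inequality, this converges uniformly to the corresponding derivative of $F$. Since $\gamma>1$, it follows that $p_j\to x_j^\gamma P_j$ in $C^1$. Hence $V^{(n)}$ converges in $C^1$ to the field $V$ of Eq. 2.

Both $V_j^{(n)}$ and $V_j$ vanish when $x_j=0$, so their difference is $o(1)x_j$. For large $n$ we therefore have

$$
V_j^{(n)}\le-cx_j\quad\text{whenever }x_j\le4\delta_0.\tag{15}
$$

**Part (a).** Suppose the set $S$ of strategies present has size at least $k>K$. On its face define

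$$
\pi(x)=\Big(\sum_{l=1}^mW_l\Big)\prod_{j\in S}x_j^{-1}e^{-\widehat R(x_j)}.
$$

By Eqs. 5 and 6, the Euclidean divergence within the face satisfies

$$
\operatorname{div}(\pi V)=\frac{\pi}{\sum_lW_l}\Big[\operatorname{div}_zU-\sum_{j\in S}R(x_j)(g_j-\phi)\Big]\ge\frac{\pi\phi}{\sum_lW_l}\sum_{j\in S}R(x_j)\ge c\pi.
$$

Let $\mathcal D$ be the set of population states in this face with $x_j\ge\delta_0$ for all $j\in S$. For $x\in\mathcal D$ and large $N$ and $n$,

$$
\begin{aligned}
\sum_{y\in\mathcal D}\pi(y)\Pr(y\to x)&\le\pi(x)+\sum_{\substack{i,j\in S\\ i\ne j}}\Big[(\pi T_{ij})\Big(x-\frac{e_j-e_i}N\Big)-(\pi T_{ij})(x)\Big]\\
&=\pi(x)-\frac{\operatorname{div}(\pi V)(x)+o(1)}N\ \le\ \Big(1-\frac cN\Big)\pi(x).
\end{aligned}
$$

The error is uniform on $\mathcal D$ as $\min(N,n)\to\infty$, by $C^1$ convergence. The set $\mathcal D$ has at most $(N+1)^m$ states, and $\pi$ is bounded above and away from zero on it. Iterating the inequality, the probability of staying in $\mathcal D$ for $t$ steps is at most $C(N+1)^me^{-ct/N}$, from any state. With probability at least $1/2$, some frequency $x_j$ thus falls below $\delta_0$ within $C\log N$ generations.

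From that moment, Eq. 15 makes $x_j$ a supermartingale until it exceeds $4\delta_0$. It does so with probability at most $1/4$. Eq. 15 also bounds the expectation of $x_j$ after $t$ steps, on the event that it has not exceeded $4\delta_0$, by $e^{-ct/N}$. A positive frequency is at least $1/N$, so strategy $j$ is still present on that event with probability at most $Ne^{-ct/N}$. It therefore goes extinct within a further $C\log N$ generations with probability at least $1/2$.

From every state with at least $k$ strategies, one strategy is thus lost within $C\log N$ generations with probability at least $1/4$. Lost strategies never return, and there are finitely many faces. The Markov property gives $\mathbb E\,t_k\le C\log N$.

**Part (b).** Take the game with $\Lambda(\zeta)=-\zeta$, and let $x^*$ be the uniform mixture. By symmetry $V^{(n)}(x^*)=0$, and $DV(x^*)$ is a negative multiple of the identity. By $C^1$ convergence, there is $r_0\in(0,1/k)$ such that

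$$
(x-x^*)\cdot V^{(n)}\le-c|x-x^*|^2\qquad\text{for }|x-x^*|\le r_0\text{ and all large }n.
$$

The quantity $Q=N|x-x^*|^2$ changes by at most 5 in one step. For large $N$, its mean change is at most $-c$ when $r_0/2\le|x-x^*|\le r_0$. For a small fixed $\lambda>0$, the expectation of $e^{\lambda Q}$ therefore does not increase in a step from this annulus. After a step from the inner ball, $e^{\lambda Q}$ is at most $e^{\lambda(Nr_0^2/4+5)}$.

Start in the inner ball and stop the process when it leaves the outer ball. After $t$ steps,

$$
\mathbb E\,e^{\lambda Q}\le(t+1)\,e^{\lambda(Nr_0^2/4+5)}.
$$

By Markov's inequality, the probability of having left is at most $(t+1)e^{5\lambda-3\lambda Nr_0^2/4}$. No strategy is lost before the process leaves the outer ball, so $\mathbb E\,t_k\ge e^{cN}$ for large $N$. ∎
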